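# Depth as a Ridge: Branching Processes and Optimal Interpolation with Deep Kernels in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether depth alone can make a kernel that memorizes noisy data generalize in fixed dimension. It can, once the depth grows with the sample size. We show that when the branching process behind a compositional kernel has grown large enough, the minimum-norm interpolant has the risk of a ridge estimator up to a factor $1+o(1)$, uniformly over all square-integrable targets. The ridge is the survival probability of the process. For a fixed supercritical activation we locate the window of consistent depths, and we find a second phase transition that decides whether the minimax rate is attainable. The method also covers the standard ReLU neural tangent kernel, which is inconsistent at every fixed depth. For $n$ uniform points on a sphere of dimension $D\ge3$, its interpolant at depth $n^\theta$ is consistent exactly when $1/D<\theta<1$. At a suitable depth it attains the minimax rate for each Sobolev smoothness up to $D-1$, with no logarithmic loss.

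## 1 Introduction

Liang and Tran-Bach (2022) identified the compositional kernel of a deep network with the generating function of a Galton–Watson process. They used this to bound the depth at which a dataset is memorized. In discussing their experiments, they suggested that depth might trade memorization against generalization.

In fixed dimension, the known results leave little room for such a tradeoff. At any fixed depth, interpolation with ReLU kernels is inconsistent (Haas et al., 2023). At infinite depth, the predictor is constant away from the data (Radhakrishnan et al., 2023). We study the depths in between. The activation is fixed, no ridge is added, and only the depth $L$ changes with the sample size $n$. We answer three questions.

**The learning curve.** What is the risk of the interpolant? Section 3 gives an asymptotically exact formula for data of intrinsic dimension $D>2$. It holds for every target, and it does not need the data points to be separated at the scale of the kernel.

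**The window of benign depths.** At which depths is interpolation consistent? Let $\mu$ be the mean offspring number, and let $\gamma$ be the slope of the generating function at the extinction probability. Section 4 shows that, for uniform data, depth $\theta\log n$ is consistent exactly when
$$\frac{2}{D\log\mu}<\theta<\frac1{\log(1/\gamma)}.$$
For the ReLU neural tangent kernel (NTK), the window is polynomial in $n$.

**Optimal rates.** Can depth do as well as a tuned ridge? The window is nonempty when $\gamma\mu^{D/2}>1$. The minimax rate requires the stronger condition $\gamma\mu^{D/4}>1$. The ReLU NTK attains it in every dimension $D\ge3$.

### 1.1 Related Work

Compositional kernels go back to Cho and Saul (2009) and Daniely et al. (2016), and the NTK to Jacot et al. (2018). Inconsistency of kernel interpolation in fixed dimension was proved for various kernels by Rakhlin and Zhai (2019), Buchholz (2022), Beaglehole et al. (2023) and Haas et al. (2023). Belkin et al. (2019) obtained optimal rates with interpolating Nadaraya–Watson estimators, which are not minimum-norm solutions.

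Two papers are closest to ours. Haas et al. (2023) prove benign overfitting in fixed dimension, with rates optimal up to a factor $\log^2n$. They add to a kernel a spike narrower than the smallest distance between data points, and they realize it by an oscillation in the activation that depends on $n$. Our activation does not change. Our spike may be almost as wide as the *typical* nearest-neighbor distance, and we determine the risk up to a factor $1+o(1)$.

Radhakrishnan et al. (2023) send the depth to infinity before the sample size. For centered activations they find a singular kernel with the exponent $\alpha$ used below. They prove consistency for classification when $\alpha=D/2$, and they show that ReLU yields the majority vote. Our regression window is open when $\alpha<D/2$, and for ReLU we show that the degeneracy comes from the order of the limits. The large-depth ReLU NTK is also studied by Xiao et al. (2020) and by Terjék and González-Sánchez (2025), who relate it to an inverse distance.

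The idea that high-degree components act as a ridge comes from the high-dimensional theory (Liang and Rakhlin, 2020; Ghorbani et al., 2021; Bartlett et al., 2021). Our formula has the form predicted by Bordelon et al. (2020). Misiakiewicz and Saeed (2024) prove such formulas under concentration assumptions on the high-degree part of the kernel matrix. In our setting that part need not be close to the identity, because close pairs of points can make it nearly singular.

## 2 Preliminary

**Compositional kernels.** Let $\sigma$ have normalized Hermite coefficients $a_k$ with $\sum a_k^2=1$, and put $G(s)=\sum a_k^2s^k$. Let $Z_L$ be the Galton–Watson process with offspring generating function $G$. For inputs on $\mathbb S^{d-1}$ with inner product $\rho$, the compositional kernel is the $L$-fold iterate
$$K^{(L)}(\rho)=G\circ\dots\circ G(\rho)=\mathbb E\,\rho^{Z_L}$$
(Liang and Tran-Bach, 2022, Lemma 3.3). Write $\mu=G'(1)$ and $\mu_\star=\sum_{k\ge2} a_k^2k\log k$. Let $\xi$ be the extinction probability and $\gamma=G'(\xi)$. For a centered nonlinear activation, $\xi=0$ and $\gamma=a_1^2$.

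**Proposition 2.1** (Athreya and Ney, 1972, Chapter I). *Suppose $1<\mu<\infty$, $\mu_\star<\infty$ and $\gamma>0$. Then $\gamma<1$, and:*

1. *(Kesten–Stigum) For each $t>0$, $K^{(L)}(e^{-t/\mu^L})$ converges to a number in $(\xi,1)$.*
2. *(Koenigs) For each $s\in(\xi,1)$, $K^{(L)}(s)-\xi\asymp\gamma^L$. Also $0\le\xi-K^{(L)}(0)\le\gamma^L$.*

The NTK with $L$ hidden layers and no biases is given by $\Theta^{(0)}(\rho)=\rho$ and
$$\Theta^{(l+1)}=\Theta^{(l)}\,G'(K^{(l)})+K^{(l+1)}.\tag{2.1}$$
We use it for normalized ReLU, where $G(\cos\varphi)=(\sin\varphi+(\pi-\varphi)\cos\varphi)/\pi$ and $G'(\cos\varphi)=1-\varphi/\pi$. Both $K^{(L)}$ and $\Theta^{(L)}$ are power series with nonnegative coefficients.

**Spherical harmonics.** The harmonics of degree $k$ form a space of dimension $N_k\asymp(1+k)^{d-2}$. Under the uniform probability measure, the kernel $\sum p_m\rho^m$ acts on this space with eigenvalue $\lambda_k=\sum_mp_mc_{m,k}$. Here
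$$c_{m,k}=2^{-m}\binom m{(m+k)/2}\frac{\Gamma(d/2)\,\Gamma(\frac{m+k}2+1)}{\Gamma(\frac{m+k+d}2)}\tag{2.2}$$
if $m-k$ is even and nonnegative, and $c_{m,k}=0$ otherwise. This is Theorem 5.3 of Liang and Tran-Bach (2022), rewritten with the duplication formula. We have $\sum_kN_kc_{m,k}=1$. The Sobolev ball $W^s$, for $s>0$, is the set of $f$ whose harmonic components satisfy $\sum(1+k)^{2s}\|f_k\|^2\le1$.

**Interpolation.** We observe $y_i=f^*(x_i)+\epsilon_i$ for $i\in[n]$. The $x_i$ are i.i.d. from a law $P$ on $\mathbb S^{d-1}$. The $\epsilon_i$ are independent of each other and of the design, with mean zero and variance $v^2$. We write $\|\cdot\|$ for the norm of $L^2(P)$.

**Assumption 1** (Design). For some $D>2$, $P(B(x,r))\asymp r^D$ for all $x\in\operatorname{supp}P$ and $0<r\le1$.

This includes densities bounded above and below on a compact submanifold of dimension $D$. The *uniform design* is the uniform law on $\mathbb S^{d-1}$, with $D=d-1\ge3$.

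For a kernel $K$ with matrix $\mathbf K=[K(\langle x_i,x_j\rangle)]$, the minimum-norm interpolant and its risk are
$$\hat f(x)=\sum_i(\mathbf K^{-1}y)_i\,K(\langle x,x_i\rangle),\qquad\mathcal E=\mathbb E_\epsilon\|\hat f-f^*\|^2 .$$
A pseudo-inverse is used if $\mathbf K$ is singular. We call the interpolant *consistent* if $\mathcal E\to0$ in probability for every $f^*\in L^2(P)$ and every $v$. For a function $g$, let $\mathcal Ig$ be the interpolant of the values $g(x_i)$, and let $Rg=g-\mathcal Ig$. If $u_i$ interpolates the $i$-th unit vector, then
$$\mathcal E=\|Rf^*\|^2+v^2\sum_i\|u_i\|^2.\tag{2.3}$$
Implicit constants never depend on $n$, $L$, $f^*$ or $v$.

## 3 Interpolation and Survival

In this section $K(\rho)=\sum p_m\rho^m$ is any kernel with summable coefficients $p_m\ge0$, which may depend on $n$. Let $T$ be its integral operator on $L^2(P)$, and suppose that
$$\nu:=K(1)-K(0)>0 .$$
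For a compositional kernel, $\nu=\mathbb P(Z_L\ge1)$ is the survival probability.

**Theorem 3.1** (Exact learning curve). *Under Assumption 1, suppose that for some $\varepsilon>0$,*
$$\frac1\nu\sum_{1\le m<n^{2/D+\varepsilon}}p_m=o(1/\log n).\tag{3.1}$$
*There are events $\Omega$, depending only on the design, with $\mathbb P(\Omega)=1-O(1/n)$ and on which $\mathbf K$ is invertible, such that uniformly in $f^*\in L^2(P)$ and $v\ge0$,*
$$\mathbb E[\mathcal E\mid\Omega]=(1+o(1))\,\big(B(f^*)+v^2V\big).$$
*Here*
$$B(f^*)=\|\nu(\nu+nT)^{-1}f^*\|^2,\qquad V=n\operatorname{tr}\big[T^2(\nu+nT)^{-2}\big].$$
*Moreover, $V\to0$.*

The quantities $B$ and $v^2V$ are the squared bias and the variance of ridge regression, with penalty $\nu/n$, in the Gaussian sequence model associated with $T$. Condition (3.1) says that a surviving population is rarely smaller than $n^{2/D+\varepsilon}$. A population of size $m$ contributes a bump $\rho^m$ of width $m^{-1/2}$, so most bumps are then narrower than the typical spacing $n^{-1/D}$.

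The proof rests on the following lemma, which identifies the residual function itself.

**Lemma 3.2** (Residual). *In the setting of Theorem 3.1, uniformly in $g\in L^2(P)$,*
$$\mathbb E\Big[\mathbf 1_\Omega\,\big\|Rg-\nu(\nu+nT)^{-1}g\big\|^2\Big]=o(1)\,B(g).$$

The lemma gives the bias directly. It also gives the variance, because $u_i$ is a multiple of the residual of $K(\langle\cdot,x_i\rangle)$ on the other $n-1$ points. Close pairs are controlled by a product of weights, one for each neighbor. These weights are integrable because $D>2$.

## 4 Generalization of Compositions: The Depth Window

### 4.1 Supercritical activations

**Assumption 2** (Activation). The activation is not a polynomial, and it is neither even nor odd. It satisfies $1<\mu<\infty$, $\mu_\star<\infty$ and $\gamma>0$.

The relevant quantity is the Schröder exponent
$$\alpha=\frac{\log(1/\gamma)}{\log\mu}.$$

**Theorem 4.1** (Depth window and rates: compositional kernels). *Under Assumptions 1 and 2, consider the interpolant of $K^{(L)}$.*

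*(i) Let $L=\lfloor\theta\log n\rfloor$ with $\theta>0$. The interpolant is consistent if*
$$\frac2{D\log\mu}<\theta<\frac1{\log(1/\gamma)}.$$
*For the uniform design, it is inconsistent for every other $\theta$.*

*(ii) Take the uniform design and $\alpha<D/2$. Suppose $\mu^L\ge n^{2/D+\varepsilon}$ and $n\gamma^L\ge1$, and put $b=(n\gamma^L)^{1/(D-2\alpha)}$. Then*
$$\sup_{f^*\in W^s}\mathbb E[\mathcal E\mid\Omega]\asymp b^{-2\min(s,\,D-2\alpha)}+v^2\cdot\begin{cases}b^D/n,&\alpha<D/4,\\(b^D/n)\log n,&\alpha=D/4,\\(b^D/n)^{(D-2\alpha)/(2\alpha)},&\alpha>D/4.\end{cases}$$

*(iii) Fix $v>0$. Some depth in the range of (ii) attains the rate $n^{-2s/(2s+D)}$ if and only if $\alpha<D/4$ and $s\le D-2\alpha$. One such depth is*
$$L=\frac{2s+2\alpha}{2s+D}\cdot\frac{\log n}{\log(1/\gamma)}+O(1).$$

The rate in (iii) is the minimax rate for smoothness $s$ in dimension $D$ under Gaussian noise (Stone, 1982). The number $b$ is the highest frequency that is learned, and each layer divides it by a constant. For $\alpha<D/4$, the variance comes from frequencies near $b$, as it does for a classical smoother. For $\alpha>D/4$, it comes from the spikes around the data.

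### 4.2 The ReLU neural tangent kernel

ReLU has $\mu=1$. Its branching process is critical, and the relevant scales are polynomial in the depth.

**Theorem 4.2** (Depth window and rates: ReLU NTK). *Under Assumption 1, consider the interpolant of the ReLU kernel $\Theta^{(L)}$.*

*(i) Let $L=\lfloor n^\theta\rfloor$ with $\theta\ge0$. The interpolant is consistent if $1/D<\theta<1$. For the uniform design, it is inconsistent for every other $\theta$.*

*(ii) For the uniform design and $n^{1/D+\varepsilon}\le L\le n$,*
$$\sup_{f^*\in W^s}\mathbb E[\mathcal E\mid\Omega]\asymp\Big(\frac Ln\Big)^{\frac{2\min(s,\,D-1)}{D-1}}+\frac{v^2}n\Big(\frac nL\Big)^{\frac D{D-1}}.$$
*In particular, for fixed $v$ and every $s\le D-1$, the depth $L\asymp n^{(2s+1)/(2s+D)}$ attains the minimax rate $n^{-2s/(2s+D)}$.*

### 4.3 A common profile

Both theorems follow from Theorem 3.1 and three lemmas.

**Definition 4.3** (Profile). For a family of kernels $K_L$, put $F_L=(K_L-K_L(0))/(K_L(1)-K_L(0))$. The family has *exponent* $\alpha>0$ and *scale* $M=M_L\to\infty$ if, for some $x_0\ge1$ and all large $L$,
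$$F_L(e^{-1/x})\asymp(x/M)^\alpha\quad(x_0\le x\le M),\qquad\sup_{0\le s\le1}|F_L(-s)|\lesssim M^{-\alpha}.$$

**Lemma 4.4** (Profiles of deep kernels). *Under Assumption 2, $K^{(L)}$ has exponent $\alpha$ and scale $\mu^L$. The ReLU NTK has exponent $1/2$ and scale $L^2$.*

**Lemma 4.5** (Eigenvalues). *Let a family have exponent $\alpha$ and scale $M$, and normalize it so that $\nu=1$. For large $L$, we have $\sum_{1\le m\le x}p_m\lesssim(x/M)^\alpha$ for all $x\ge1$, and*
$$\lambda_k\gtrsim M^{-\alpha}(1+k)^{2\alpha-(d-1)}\qquad(0\le k\le c\sqrt M).$$
*If $2\alpha<d-1$, the matching upper bound holds for all $k\ge1$. Otherwise $\lambda_1\lesssim M^{-(d-1)/2}\log M$.*

For the shallow side of the window, write $\Lambda(k)=\sum_{j>k}N_j\lambda_j$.

**Lemma 4.6** (Variance floor). *Take the uniform design and a kernel with infinitely many $p_m>0$. Fix an integer $A\ge2$ and $c_0>0$, and let $k\asymp n^{1/D}$ be an integer. If $\Lambda(Ak)\le(1-c_0)\Lambda(k)$, then $\sum_i\|u_i\|^2\gtrsim1$ with probability at least $0.9$.*

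## 5 Examples and Discussion

**Centered ReLU.** Here $\mu=\pi/(\pi-1)$, $\gamma=\mu/2$ and $a_k^2=O(k^{-5/2})$, so $\alpha\approx0.809$. The window is approximately $5.22/D<\theta<3.23$. It is nonempty for every $D\ge3$, and the minimax rate is attainable for $D\ge4$.

**Sinusoids.** For $\sigma(x)=\cos cx+\sin cx$ with $c>1$, the offspring law is Poisson with mean $c^2$. Then $\alpha\to\infty$ as $c\to\infty$. In any given dimension, a high enough frequency closes the window.

**Memorization.** Liang and Tran-Bach measure memorization by how close the spectrum of $\mathbf K$ is to one. For the uniform design, this property fails throughout the window of Theorem 4.1. Indeed $\mathbf K\succeq\lambda_1\psi\psi^\top$, where $\psi$ lists the values of a normalized linear harmonic. Hence $\|\mathbf K\|_{\rm op}\gtrsim n\gamma^L\to\infty$ in probability. Generalization ends no later than memorization in their sense begins.

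**Scope.** All results concern infinite-width kernels and $D>2$. The rates and the converse statements are proved for the uniform design, and the optimal depth depends on $s$. We do not treat depths that approach the lower edge of the window on a scale finer than that of $\theta$.

## A Proofs

### A.1 Proofs in Section 3

We use two standard results.

- *Sums of kernels* (Aronszajn, 1950). The RKHS of a sum of two kernels consists of the sums $f_1+f_2$. Its squared norm is the minimum of $\|f_1\|_1^2+\|f_2\|_2^2$ over such decompositions.
- *Matrix Chernoff bound* (Tropp, 2012). Let $X_j\succeq0$ be independent $N\times N$ matrices with $\|X_j\|_{\rm op}\le\beta$ and $\sum\mathbb EX_j=\mathbf I$. Then $\mathbb P(\lambda_{\min}(\sum X_j)\le\frac12)\le Ne^{-1/(8\beta)}$.

Rescaling $K$ changes neither $\hat f$, $B$ nor $V$, so we take $\nu=1$. Throughout, $n$ is large. Let $\mathcal H$ be the RKHS of $K$ and put $k_x=K(\langle\cdot,x\rangle)$. We also write $\Phi(x,z)$ for $\Phi(\langle x,z\rangle)$. With $m_0=\lceil n^{2/D+\varepsilon}\rceil$, split
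$$K=p_0+U+S,\qquad U=\sum_{1\le m<m_0}p_m\rho^m,\qquad S=\sum_{m\ge m_0}p_m\rho^m .$$
Set $\eta=U(1)=o(1/\log n)$ and $\delta=nm_0^{-D/2}\le n^{-\varepsilon D/2}$. Let $\bar m\ge m_0$ be a median of the law $(p_m)_{m\ge1}$, and define
$$\omega(x,z)=\max\Big\{1,\ \frac1{\bar m\,(1-\langle x,z\rangle^2)}\Big\}.$$

By Assumption 1, $P\{z:1-\langle x,z\rangle^2\le s\}\lesssim s^{D/2}$ for every $x$. Also $|S(\rho)|\le e^{-m_0(1-\rho^2)/2}$. Hence, uniformly in $x$ and for fixed $1\le p<D/2$,
$$\int\omega^p\,\mathbf 1_{\omega>1}\,dP(z)\lesssim\bar m^{-D/2},\qquad\int\omega\,|S|\,dP(z)\lesssim\delta/n.\tag{A.1}$$
By the Schur test, the integral operator with kernel $\omega|S|$ has norm $O(\delta/n)$. So does the operator $T_S$ of $S$.

#### A.1.1 The good event

Let $I\subset[n]$ have at least $n-1$ elements, and write $\rho_{ij}=\langle x_i,x_j\rangle$. Join $i,j\in I$ by an edge if $1-\rho_{ij}^2\le(\log n)^2/m_0$. Let $\mathcal H_0$ be the RKHS of $p_0+U$. For a constant $J$ chosen below, $\Omega_I$ is the event that:

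1. every connected component has at most $J$ vertices;
2. $1-\rho_{ij}^2\ge n^{-4}$ for all distinct $i,j\in I$;
3. $\sum_{j\in I}f(x_j)^2+\|f\|_{\mathcal H_0}^2\ge\frac n4\|f\|^2$ for all $f\in\mathcal H_0$.

Let $\Omega$ be the intersection of these $n+1$ events.

**Lemma A.1.** *For a suitable $J$, $\mathbb P(\Omega^c\mid x_i)=O(1/n)$, uniformly in $i$ and $x_i$.*

*Proof.* We show that each of the three properties fails with conditional probability $O(n^{-2})$.

Given one endpoint, an edge has probability $O((\log n)^D\delta/n)$. The expected number of trees on $J+1$ vertices is therefore $O_J(n((\log n)^D\delta)^J)$. This also holds given $x_i$, by rooting at $i$ any tree that contains $i$. For large $J$ the bound is $O(n^{-2})$.

Property 2 fails with probability $O(n^2\cdot n^{-2D})$.

For property 3, use the $n'\ge n-2$ points of $I\setminus\{i\}$. Each $f\in\mathcal H_0$ is a constant plus a function bounded by $\sqrt\eta\,\|f\|_{\mathcal H_0}$. Thus $|f(x)|\le\|f\|+2\sqrt\eta\,\|f\|_{\mathcal H_0}$, and
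$$f(x)^2\le(1/n'+4\eta)\,Q(f),\qquad Q(f):=n'\|f\|^2+\|f\|_{\mathcal H_0}^2 .$$
Let $X_j$ represent the form $f(x_j)^2+\|f\|^2_{\mathcal H_0}/n'$ in a $Q$-orthonormal basis. Then $\sum\mathbb EX_j=\mathbf I$ and $\|X_j\|_{\rm op}\le2/n'+4\eta=o(1/\log n)$. The space $\mathcal H_0$ consists of polynomials of degree less than $m_0$, so its dimension is polynomial in $n$. The Chernoff bound completes the proof. ∎

**Lemma A.2.** *Consider interpolation on the points of $I$. Put $w_i=\prod_{j\in I\setminus\{i\}}\omega(x_i,x_j)$ and $\mathbf S=[S(\rho_{ij})]$. On $\Omega_I$:*

*(a) the absolute row sums of $\mathbf S$ are at most $J+1$;*

*(b) $\mathbf K$ is invertible, $\mathbf K^{-1}\preceq C\operatorname{diag}(w_i)$, and $(\mathbf K^{-1})_{ii}\le1+o(1)$ for isolated vertices $i$;*

*(c) $\|Rf\|^2\lesssim\|f\|_{\mathcal H}^2/n$ for $f\in\mathcal H$, and $\|\mathcal Ig\|^2\lesssim n^{-1}\sum_iw_i\,g(x_i)^2$ for every $g$.*

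*Proof.* Entries of $\mathbf S$ between different components are at most $e^{-(\log n)^2/2}$ in absolute value. This gives (a).

For (b), fix a component $\mathcal C$, an index $i\in\mathcal C$ and a degree $m\ge\bar m$. Put $q=\lfloor m/J\rfloor\ge\bar m/(2J)$. For $j\in\mathcal C\setminus\{i\}$, let
$$z_{ij}=\frac{x_i^{\otimes q}-\rho_{ij}^q\,x_j^{\otimes q}}{1-\rho_{ij}^{2q}}.$$
This tensor has inner product $1$ with $x_i^{\otimes q}$ and $0$ with $x_j^{\otimes q}$. Its squared norm is $(1-\rho_{ij}^{2q})^{-1}\le4J\,\omega(x_i,x_j)$.

Let $z_i$ be the tensor product of these $z_{ij}$ and of enough copies of $x_i$ to reach order $m$. Then $\langle z_i,x_l^{\otimes m}\rangle=\mathbf 1_{l=i}$ for $l\in\mathcal C$, and $|z_i|^2\le(4J)^Jw_i$. By Cauchy–Schwarz, every real vector $(t_l)$ satisfies
$$\sum_{i\in\mathcal C}\frac{t_i^2}{w_i}\le J(4J)^J\Big|\sum_{l\in\mathcal C}t_l\,x_l^{\otimes m}\Big|^2=J(4J)^J\sum_{j,l\in\mathcal C}t_jt_l\,\rho_{jl}^m .$$
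The degrees $m\ge\bar m$ carry mass at least $1/2$. So the block-diagonal part $\mathbf S_b$ of $\mathbf S$ satisfies $\mathbf S_b\succeq c\operatorname{diag}(1/w_i)$.

Factors of $w_i$ from other components equal one, so property 2 gives $w_i\le n^{4J}$. Since $\|\mathbf S-\mathbf S_b\|_{\rm op}\le ne^{-(\log n)^2/2}$, we obtain $\mathbf K\succeq\mathbf S\succeq(1-o(1))\mathbf S_b$. An isolated vertex has the block $1-\eta$. This proves (b).

For (c), decompose $f=f_0+f_S$ with $\|f\|_{\mathcal H}^2=\|f_0\|_{\mathcal H_0}^2+\|f_S\|_{\mathcal H_S}^2$. The bound on $T_S$ gives $n\|f_S\|^2\lesssim\delta\|f\|_{\mathcal H}^2$. Part (a) gives $\sum_j f_S(x_j)^2\le(J+1)\|f\|_{\mathcal H}^2$. Applying property 3 to $f_0$ yields
$$n\|f\|^2\lesssim\sum_{j\in I}f(x_j)^2+\|f\|_{\mathcal H}^2\qquad(f\in\mathcal H).\tag{A.2}$$
Apply this first to $Rf$, which vanishes on the sample and is an orthogonal projection of $f$ in $\mathcal H$. Then apply it to $\mathcal Ig$, using $\|\mathcal Ig\|_{\mathcal H}^2=\mathbf g^\top\mathbf K^{-1}\mathbf g$ for $\mathbf g=(g(x_i))$, together with (b) and $w_i\ge1$. ∎

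#### A.1.2 Bias and variance

*Proof of Lemma 3.2.* Put $r=(1+nT)^{-1}g$, so that $g=r+nTr$. For each of the kernels $\Phi\in\{p_0,U,S\}$, define the centered sum
$$\Delta_\Phi=nT_\Phi r-\sum_jr(x_j)\,\Phi(\cdot,x_j).$$
Then $g-\sum_jr(x_j)k_{x_j}=r+\Delta_{p_0}+\Delta_U+\Delta_S$. Since $Rk_{x_j}=0$,
$$Rg-r=R\Delta_{p_0}+R\Delta_U+\Delta_S-\mathcal I(r+\Delta_S).\tag{A.3}$$
We bound the four terms in mean square on $\Omega_{[n]}$.

*First term.* The function $\Delta_{p_0}$ is the constant $p_0$ times a random scalar whose second moment is at most $n\|r\|^2$. The constant function $p_0$ equals $n^{-1}\sum_jk_{x_j}-n^{-1}\sum_j(U+S)(\cdot,x_j)$. The first average has zero residual. The second has squared $\mathcal H$-norm at most $\eta+(J+1)/n$, by Lemma A.2(a). By part (c), this term contributes $O(\eta+1/n)\|r\|^2$.

*Second term.* By independence, $\mathbb E\|\Delta_U\|_{\mathcal H}^2\le n\eta\|r\|^2$. By part (c), it contributes $O(\eta)\|r\|^2$.

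*Third term.* By independence and (A.1), $\mathbb E\|\Delta_S\|^2\le n\|r\|^2\sup_z\|S(\cdot,z)\|^2\lesssim\delta\|r\|^2$.

*Fourth term.* By part (c) and exchangeability, it suffices to bound $\mathbb E[w_1(r+\Delta_S)(x_1)^2]$. We have
$$(r+\Delta_S)(x_1)=\eta\,r(x_1)+nT_Sr(x_1)-\sum_{j\ne1}r(x_j)S(\rho_{1j}).$$
Given $x_1$, the factors of $w_1$ are independent. Any subproduct of them has mean at most $(1+C\bar m^{-D/2})^n=O(1)$. The first two summands therefore contribute $O(\eta^2+\delta^2)\|r\|^2$. Expanding the square of the last sum gives
$$\mathbb E\Big[w_1\Big(\sum_{j\ne1}r(x_j)S(\rho_{1j})\Big)^2\,\Big|\,x_1\Big]\lesssim n\int\omega S^2r^2\,dP+n^2\Big(\int\omega\,|S|\,|r|\,dP\Big)^2 .$$
By (A.1) and the Schur test, the integral of this over $x_1$ is $O(\delta)\|r\|^2$.

Altogether,
$$\mathbb E\big[\mathbf 1_{\Omega_{[n]}}\|Rg-r\|^2\big]\lesssim(\eta+\delta+1/n)\,\|r\|^2.\tag{A.4}$$
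This proves the lemma. ∎

The same proof applies to the first $n-1$ points, on the event $\Omega_{[n-1]}$, with $(1+(n-1)T)^{-1}g$ in place of $r$. That function differs from $r$ by at most $\|r\|/(n-1)$. So (A.4) also holds for this subsample, with the same $r$.

*Proof of Theorem 3.1.* Lemmas 3.2 and A.1 give $\mathbb E[\mathbf 1_\Omega\|Rf^*\|^2]=(1+o(1))B(f^*)$. By (2.3) and exchangeability, it remains to show that $n\,\mathbb E[\mathbf 1_\Omega\|u_n\|^2]=(1+o(1))V$ and that $V\to0$.

Put $r_x=(1+nT)^{-1}k_x$. Since $\int k_x\otimes k_x\,dP=T^2$, we have $V=n\int\|r_x\|^2dP(x)$.

*Step 1: the size of $V$.* We claim that
$$n\bar m^{-D/2}\lesssim V\lesssim\eta+\delta+1/n.\tag{A.5}$$
For the upper bound, write $k_x=T1+(U(\cdot,x)-T_U1)+(S(\cdot,x)-T_S1)$. We have $\|(1+nT)^{-1}T1\|\le1/n$. The second summand has $\mathcal H$-norm at most $2\sqrt\eta$, and
$$\|(1+nT)^{-1}f\|^2\le\|f\|_{\mathcal H}^2/(4n)\qquad(f\in\mathcal H).\tag{A.6}$$
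The third summand has squared $L^2$ norm $O(\delta/n)$. These three estimates give the upper bound.

For the lower bound, let $\Phi=\sum_{m_0\le m\le\bar m}p_m\rho^m$. Then $T_\Phi\preceq T$ and $n\|T_\Phi\|_{\rm op}\le1$. As $V$ increases in each eigenvalue of $T$,
$$V\ge\tfrac n4\operatorname{tr}T_\Phi^2=\tfrac n4\iint\Phi^2\,dP\,dP .$$
When $|x-z|\le\bar m^{-1/2}$, we have $\Phi(x,z)\ge\frac12(\frac12-\eta)$. Assumption 1 now gives the lower bound.

*Step 2: leaving one point out.* Let $x=x_n$, and let $h$ be the residual of $k_x$ on the first $n-1$ points. On $\Omega$,
$$u_n=\zeta h,\qquad\zeta=(\mathbf K^{-1})_{nn}=\|h\|_{\mathcal H}^{-2}.$$
Since $h$ is a projection residual, $\|h\|_{\mathcal H}^2\le\|k_x-(n-1)^{-1}\sum_{j<n}k_{x_j}\|_{\mathcal H}^2$. The constant $p_0$ cancels on the right, and Lemma A.2(a) bounds the rest by $1+o(1)$. With part (b), this shows that $\zeta=1+o(1)$ whenever the vertex $n$ is isolated.

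Apply (A.4) to the subsample, conditionally on $x$, with $g=k_x$. Integrating over $x$ gives
$$n\,\mathbb E[\mathbf 1_\Omega\|h-r_x\|^2]=o(V).\tag{A.7}$$

*Step 3: three cases.* Fix $A>1$ and $p\in(1,D/2)$, and split $\Omega$ into three events.

- *The vertex $n$ is isolated.* Given $x$, this event has probability $1-o(1)$, uniformly in $x$. By (A.7), its contribution to $n\mathbb E\|u_n\|^2$ is $(1+o(1))V$.
- *It is not isolated, and $w_n\le A$.* Given $x$, this event has probability $o(1)$, and on it $\zeta\lesssim A$. By (A.7), its contribution is $A^2\,o(V)$.
- *$w_n>A$.* Lemma A.2(c) gives $n\|u_n\|^2\lesssim w_n$. By (A.1), a union bound over the neighbor, and (A.5),
$$\mathbb E[w_n\mathbf 1_{w_n>A}]\le A^{1-p}\,\mathbb E[w_n^p\mathbf 1_{w_n>1}]\lesssim A^{1-p}\,n\bar m^{-D/2}\lesssim A^{1-p}\,V.$$

Let $n\to\infty$ and then $A\to\infty$. ∎

### A.2 Proofs in Section 4

#### A.2.1 Profiles and eigenvalues

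*Proof of Lemma 4.4.* **Compositional kernels.** Here $1-\xi\le\nu\le1$. For $x\le\mu^L$, put $j=\lfloor\log_\mu x\rfloor$. By Proposition 2.1(1) and monotonicity, $K^{(j)}(e^{-1/x})$ lies in a fixed compact subset of $(\xi,1)$ once $x\ge x_0$. Applying the remaining $L-j$ layers and Proposition 2.1(2) gives
$$K^{(L)}(e^{-1/x})-K^{(L)}(0)\asymp\gamma^{L-j}\asymp(x/\mu^L)^\alpha .$$

Since $\sigma$ is neither even nor odd, there is $s_0\in(\xi,1)$ with $|G(-s)|\le s_0$ on $[0,1]$. The coefficients of $K^{(L-1)}$ are nonnegative, so
$$|K^{(L)}(-s)-K^{(L-1)}(0)|\le K^{(L-1)}(s_0)-K^{(L-1)}(0)\lesssim\gamma^L .$$
Also $|K^{(L)}(0)-K^{(L-1)}(0)|\lesssim\gamma^L$. This proves the second condition.

**ReLU NTK.** For $\varphi_0\in(0,\pi/2]$, define $\varphi_l$ by $\cos\varphi_l=K^{(l)}(\cos\varphi_0)$. The angles strictly decrease, and a Taylor expansion gives $\varphi_{l+1}=\varphi_l-\varphi_l^2/(3\pi)+O(\varphi_l^3)$. Hence
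$$1/\varphi_l\asymp1/\varphi_0+l.\tag{A.8}$$
The orbit $\varphi_l^*$ of $\varphi_0^*=\pi/2$ satisfies $l\varphi_l^*\to3\pi$. Put $\rho_l^*=\cos\varphi_l^*$ and $t_l=\Theta^{(l)}(0)$. By (2.1),
$$t_{l+1}=(1-\varphi_l^*/\pi)\,t_l+\rho_{l+1}^* .$$
It follows that $|t_{l+1}-\frac{l+1}4|\le|t_l-\frac l4|+o(1)$. So $t_l/l\to1/4$, and the recursion then gives $t_{l+1}-t_l\to1/4$. In particular, $\nu=L+1-t_L\asymp L$.

The sequences $l\mapsto\Theta^{(l)}(\rho_j^*)$ and $l\mapsto t_{j+l}$ obey the same affine recursion. Therefore
$$\Theta^{(L)}(\rho_j^*)-t_L=(t_{j+L}-t_L)-(t_j-\rho_j^*)\prod_{i=j}^{j+L-1}(1-\varphi_i^*/\pi).$$
The first term on the right is $(\frac14+o(1))j$ as $L\to\infty$, uniformly in $j\ge1$. We have $|t_j-\rho_j^*|\le j+1$, and by (A.8) the product is $O((j/L)^{c})$. Hence $F_L(\rho_j^*)\asymp j/L$ for $1\le j\le c'L$. Since $-\log\rho_j^*\asymp j^{-2}$ and $F_L$ increases from $0$ to $1$ on $[0,1]$, the first condition follows.

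For the second, unrolling (2.1) gives $\Theta^{(L)}(\rho)=\rho\,(K^{(L)})'(\rho)+\Theta^{(L-1)}(G(\rho))$. The first summand is bounded by one. For $\rho\in[-1,0]$ we have $G(\rho)\in[0,\rho_1^*]$, so the second summand is $t_{L-1}+O(1)=t_L+O(1)$. Dividing by $\nu$ completes the proof. ∎

Stirling's formula applied to (2.2) shows, for $m\ge1$, that
$$c_{m,k}\lesssim m^{-(d-1)/2}e^{-ck^2/m},\qquad c_{m,k}\gtrsim m^{-(d-1)/2}\ \text{ if }k^2\le m\text{ and }k\equiv m\ (\mathrm{mod}\ 2).\tag{A.9}$$

*Proof of Lemma 4.5.* We have $\sum_{1\le m\le x}p_m\le eF_L(e^{-1/x})\lesssim(x/M)^\alpha$. This holds for all $x\ge1$, by monotonicity for $x<x_0$ and trivially for $x>M$. Summing (A.9) over dyadic blocks gives, for $k\ge1$,
$$\lambda_k\lesssim\sum_{x=1,2,4,\dots}\min\{1,(x/M)^\alpha\}\,x^{-(d-1)/2}e^{-ck^2/x}.$$
Both upper bounds follow.

After enlarging $x_0$, the even and odd parts $\frac12(F_L(s)\pm F_L(-s))$ are each $\gtrsim(x/M)^\alpha$ at $s=e^{-1/x}$, for $x_0\le x\le M$. The terms with $m<x/A$ contribute $O(A^{-\alpha})(x/M)^\alpha$. Those with $m>Ax$ contribute at most
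$$C\sum_{l\ge0}e^{-2^lA}(2^{l+1}A)^\alpha\,(x/M)^\alpha .$$
For a large constant $A$, each parity class in $[x/A,Ax]$ therefore has mass $\gtrsim(x/M)^\alpha$. Take $x=\max\{x_0,A(1+k)^2\}$ and apply the lower bound in (A.9). ∎

#### A.2.2 The shallow side

*Proof of Lemma 4.6.* Almost surely no two sample points are parallel. Then $[\rho_{ij}^m]\to\mathbf I$ as $m\to\infty$, so $\mathbf K$ is invertible. Also $\Lambda(k)>0$.

Put $\beta=\Lambda(k)-\Lambda(Ak)\ge c_0\Lambda(k)$. Some $j\in(k,Ak]$ has $N_j\lambda_j\ge\beta/(Ak)$, and hence $\lambda_j\gtrsim\beta/n$. By (2.2), $c_{m,i}\ge c_{m,i+2}$. So $\lambda_i\ge\lambda_j$ for all $i\le j$ with the parity of $j$.

The harmonics of these degrees span a space of dimension $Q\asymp n$. Let $\mathbf\Pi$ be the matrix of its reproducing kernel at the sample, divided by $Q$. It has trace $n$, and $\mathbb E\|\mathbf\Pi\|_F^2=n+n(n-1)/Q\lesssim n$. With probability at least $0.9$ we have $\|\mathbf\Pi\|_F^2\lesssim n$. In that case, Cauchy–Schwarz shows that at least $cn$ eigenvalues of $\mathbf\Pi$ exceed $1/2$.

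Split $\mathbf K=\mathbf K_\le+\mathbf K_>$ at harmonic degree $Ak$. Since $\mathbf K_\le\succeq\lambda_jQ\,\mathbf\Pi$, it has $cn$ eigenvalues $\gtrsim\beta$. Since $\operatorname{tr}\mathbf K_>=n\Lambda(Ak)\lesssim n\beta$, at most $cn/2$ eigenvalues of $\mathbf K_>$ exceed $C\beta$. So $t^\top\mathbf K_\le t\gtrsim t^\top\mathbf Kt$ on a subspace of dimension at least $cn/2$. By the min-max principle, $\operatorname{tr}(\mathbf K_\le\mathbf K^{-1})\gtrsim n$.

Write $\mathbf K_\le=\Psi\mathbf L\Psi^\top$, where $\Psi$ evaluates an orthonormal basis of the harmonics of degree at most $Ak$, and $\mathbf L$ is diagonal. The addition theorem gives $\|\Psi\|_F^2\lesssim n^2$. The $i$-th column of $\mathbf L\Psi^\top\mathbf K^{-1}$ lists the coefficients of $u_i$ in this basis. Thus
$$n^2\lesssim\operatorname{tr}(\mathbf K_\le\mathbf K^{-1})^2\le\|\Psi\|_F^2\,\|\mathbf L\Psi^\top\mathbf K^{-1}\|_F^2\lesssim n^2\sum_i\|u_i\|^2.\qquad∎$$

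To apply the lemma, note that (A.9) gives $\sum_{j\le k}N_jc_{m,j}\lesssim(k^2/m)^{D/2}$ and $\sum_jj^2N_jc_{m,j}\lesssim m$. Hence, for $k\ge1$,
$$\tfrac12\sum_{m\ge Ck^2}p_m\ \le\ \Lambda(k)\ \lesssim\ \sum_mp_m\min\{1,m/k^2\}.\tag{A.10}$$

**Lemma A.3.** *For the uniform design, the interpolant is inconsistent in each of these cases:*

*(a) the ReLU NTK with $1\le L\lesssim n^{1/D}$;*

*(b) $K^{(L)}$ under Assumption 2, with $L=\lfloor\theta\log n\rfloor$ and $0<\theta\le2/(D\log\mu)$.*

*Proof.* (a) Let $x\ge L^2$ and $\cos\varphi_0=e^{-1/x}$. By (A.8), $\varphi_j\asymp x^{-1/2}$ for all $j\le L$. Unrolling (2.1),
$$\Theta^{(L)}(1)-\Theta^{(L)}(\cos\varphi_0)=\sum_{l=0}^L\Big[1-\cos\varphi_l\prod_{j=l}^{L-1}(1-\varphi_j/\pi)\Big]\asymp L^2x^{-1/2}.$$
Indeed, every bracket is $O(Lx^{-1/2})$, and those with $l\le(L-1)/2$ are of exactly this order.

Normalize so that $\nu=1$. Then $H(x):=\sum_mp_m\min\{1,m/x\}\asymp Lx^{-1/2}$ for $x\ge L^2$. Since $\sum_{m\ge x}p_m\ge H(Ax)-H(x)/A$, a large constant $A$ gives $\sum_{m\ge x}p_m\gtrsim Lx^{-1/2}$. By (A.10), $\Lambda(k)\asymp L/k$ for $k\ge L$. Apply Lemma 4.6 with $k=\max\{L,\lceil n^{1/D}\rceil\}$ and a large $A$.

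(b) Write $\Lambda_L$ for the tail of $K^{(L)}$. By (A.10), $\Lambda_L(k)\lesssim\mu^L/k^2$.

Suppose first that $\theta=2/(D\log\mu)$, so that $\mu^L\asymp n^{2/D}$. Take $k=\lfloor c\mu^{L/2}\rfloor$ with $c$ small. Lemma 4.5 and (A.10) give $\Lambda_L(k)\gtrsim1$, while $\Lambda_L(Ak)\lesssim A^{-2}$. So Lemma 4.6 applies.

For smaller $\theta$ we use monotonicity in the depth. The normalized Gegenbauer polynomials satisfy
$$\rho P_j=\tfrac{j+d-2}{2j+d-2}\,P_{j+1}+\tfrac j{2j+d-2}\,P_{j-1}.$$
Hence $N_jc_{m,j}=\mathbb P(X_m=j)$ for a Markov chain $X$ on the nonnegative integers that starts at $0$ and has steps $\pm1$. Two copies started an even distance apart can be coupled so that they never cross. Thus $X_{m+2}$ stochastically dominates $X_m$, and $X_{m'}+1$ dominates $X_m$ whenever $m'\ge m$.

If $L'\ge L$, the branching process survives $L'-L$ generations with probability at least $1-\xi$. On that event, $Z_{L'}$ is at least an independent copy of $Z_L$. Since $\Lambda_L(k)=\mathbb P(X_{Z_L}>k)$,
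$$\Lambda_{L'}(k)\ge(1-\xi)\,\Lambda_L(k+1).\tag{A.11}$$

Let $L_n=\lfloor\theta\log n\rfloor$, $k_n=\lceil n^{1/D}\rceil$ and $\ell_n=\Lambda_{L_n}(k_n)$. For large $n$, $0<\ell_n\lesssim n^{-c_1}$ with $c_1=2/D-\theta\log\mu>0$. Suppose the interpolant is consistent, and fix an integer $A\ge2$. Lemma 4.6 forces $\Lambda_{L_n}(2Ak_n)\ge\ell_n/2$ for all large $n$. Since $k_{A^Dn}\le Ak_n$, (A.11) gives
$$\ell_{A^Dn}\ge(1-\xi)\,\Lambda_{L_n}(2Ak_n)\ge\tfrac{1-\xi}2\,\ell_n .$$
If $A^{-Dc_1}<(1-\xi)/2$, iterating this inequality contradicts $\ell_n\lesssim n^{-c_1}$. ∎

#### A.2.3 The main theorems

*Proof of Theorems 4.1 and 4.2.* By Lemma 4.4 we can treat both kernels as one family, with exponent $\alpha$ and scale $M$. We have $M^{-\alpha}=\gamma^L$ for the compositional kernel and $M^{-\alpha}=1/L$ for the NTK. Normalize so that $\nu=1$. If $M\ge n^{2/D+\varepsilon}$, then Lemma 4.5 gives (3.1) with $\varepsilon/2$ in place of $\varepsilon$.

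*Inside the window.* Here $M\ge n^{2/D+\varepsilon}$ for some $\varepsilon>0$, and $M^\alpha/n\to0$. For a fixed polynomial $g$, Lemma 4.5 gives $\|g\|_{\mathcal H}^2\lesssim_gM^\alpha$. By (A.6), $B(g)\to0$. Polynomials are dense in $L^2(P)$ and $(1+nT)^{-1}$ is a contraction, so $B(f^*)\to0$ for every $f^*\in L^2(P)$. Theorem 3.1 gives consistency.

*Outside the window.* Take the uniform design. Lemma A.3 covers all $\theta$ at or below the lower edge. For the remaining $\theta$ outside the window, $M\ge n^{2/D+\varepsilon}$ and $n\lambda_1=O(1)$. To see the latter, use Lemma 4.5: $n\lambda_1\lesssim nM^{-\alpha}\lesssim1$ if $\alpha<D/2$, and $n\lambda_1\lesssim nM^{-D/2}\log M\to0$ otherwise. By Lemma 3.2, for a fixed nonzero linear target, $\|Rf^*\|$ stays bounded away from zero with probability tending to one. This proves part (i) of both theorems.

*Rates.* Put $b=(nM^{-\alpha})^{1/(D-2\alpha)}\ge1$. Since $(\sqrt M/b)^{D-2\alpha}=M^{D/2}/n$ and $M\le n^{1/\alpha}$, we have $\log(\sqrt M/b)\asymp\log n$. Lemma 4.5 reads
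$$n\lambda_k\asymp(b/k)^{D-2\alpha}\qquad(1\le k\le c\sqrt M).$$
The upper bound holds for all $k\ge1$, and $n\lambda_0\gtrsim b^{D-2\alpha}$. Therefore
$$\sup_{f^*\in W^s}B(f^*)=\sup_k\frac{(1+k)^{-2s}}{(1+n\lambda_k)^2}\asymp b^{-2\min(s,\,D-2\alpha)}.$$

Next, $V=n^{-1}\sum_kN_k\big(n\lambda_k/(1+n\lambda_k)\big)^2$. The degrees up to $c\sqrt M$ contribute a quantity of order
$$\frac{b^D}n+\frac{b^{2D-4\alpha}}n\sum_{b<k\le c\sqrt M}k^{4\alpha-D-1}.$$
The higher degrees contribute $O(nM^{-D/2})$, because there $\lambda_k\lesssim M^{-D/2}$ and $\sum_{k\ge1}N_k\lambda_k\le1$. Finally,
$$nM^{-D/2}=\frac{b^D}n\Big(\frac{\sqrt M}b\Big)^{4\alpha-D}=\Big(\frac{b^D}n\Big)^{(D-2\alpha)/(2\alpha)}.$$
The three cases of Theorem 4.1(ii) follow. For the NTK, $\alpha=\frac12<\frac D4$, which gives the bound in Theorem 4.2(ii).

*Optimality.* If $\alpha<D/4$ and $s\le D-2\alpha$, choose the depth so that $b\asymp n^{1/(2s+D)}$. This means $M^\alpha\asymp n^{(2s+2\alpha)/(2s+D)}$, which gives the depths stated in the two theorems. They are admissible because $\frac{2s+2\alpha}{\alpha(2s+D)}>\frac2D$ when $D>2\alpha$.

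Conversely, the bias is always $\gtrsim b^{-2s}$ and $V\gtrsim b^D/n$. So the rate $n^{-2s/(2s+D)}$ forces $b\asymp n^{1/(2s+D)}$. At this value of $b$, the bias is of larger order if $s>D-2\alpha$, and the variance is of larger order if $\alpha\ge D/4$. ∎
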